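\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A histogram law for Tikhonov regularization]{A histogram law for Tikhonov regularization of arbitrary scattered data with random noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error analysis of smoothing splines usually assumes evenly spread observation points. We treat arbitrary points in the unit cube of $\mathbb R^d$, and more generally arbitrary finite measures, for the Sobolev space $H^s$ with $s>d/2$. We determine the number of kernel eigenvalues above any threshold, up to constant factors in the count and the threshold that do not depend on the points. It is a packing number of the heavy bins of the dyadic histogram. When $s-d/2$ is an integer, as for planar thin plate splines, heavy rings must be counted too.

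The proof constructs $O(k)$ interpolation knots that approximate as well, up to a constant, as the best $k$-dimensional space. It also gives the order of the effective dimension, the log-determinant and the minimax squared error at the observation points, for every point set. If the smoothness, a norm bound and the noise variance are known, Tikhonov regularization on these knots attains the minimax order. Tikhonov regularization on the whole space need not attain it, even with the best parameter. For $N$ points, unit variance and unit norm bound, its worst loss is a factor of exact order $(\log N)^{1/3}$, or $(\log\log N)^{1/3}$ when $s-d/2$ is an integer.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $f$ be an unknown function on $\Omega=[0,1)^d$, observed through
\begin{equation}\label{eq:model}
y_i=f(x_i)+\eta_i,\qquad \mathbb E[\eta_i]=0,\quad \mathbb E[\eta_i\eta_j]=\sigma^2\delta_{ij},\qquad 1\le i,j\le N.
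\end{equation}
The points $x_i\in\Omega$ are arbitrary and may repeat, and $f$ lies in a ball of $H^s(\Omega)$ with $s>d/2$. We ask how accurately $f$ can be recovered at these points, how many knots are needed, and where the knots should be placed. For $d=1$ and $s=2$, Zhang, Cheng and Zhong \cite{ZCZ} proposed Tikhonov regularization on a small set of equidistant knots and used the histogram of the points to indicate its accuracy. We show that the histogram, read at all scales, answers all three questions up to constants.

The minimax error is known to be determined by the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the kernel matrix \cite{Sp,DLM}. For quasi-uniform points $\lambda_k\asymp Nk^{-2s/d}$, which underlies the classical theory \cite{CW,U}. For general measures, upper bounds go back to the adaptive partitions of Birman and Solomyak \cite{BS}. The polynomial order of decay for a fixed measure is studied through the $L^q$-spectrum in \cite{KN,KW}. Lifshits, Linde and Shi \cite{LLS} bound small deviations of Gaussian fields by packings and coverings with the same cube weights as ours. Those results concern asymptotic rates. The largest effective dimension and log-determinant over all point sets are studied in \cite{JAT}, and the noisy minimax error for the best point set in \cite{DNPPS}. For noiseless data and Lebesgue norms, Krieg and Sonnleitner \cite{KSo} characterize the error of every point set. We know of no two-sided eigenvalue estimate, for general $d$ and $s>d/2$, that is uniform over all point sets. The nearest analogue is the counting of bound states of Schr\"odinger operators by cubes \cite{F,KSa}, which belongs to the range $s<d/2$.

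There are two difficulties. First, a cluster of points is visible in the histogram at many scales, although it may carry only a few large eigenvalues. Counting the cells of an adaptive dyadic partition therefore loses an unbounded factor. Second, when $s-d/2$ is an integer, many light bins around a cluster can together produce large eigenvalues that no single bin reveals.

Call a dyadic cube \emph{heavy} if its number of points, multiplied by its side length to the power $2s-d$, exceeds $\tau$. Let $P(\tau)$ be the largest number of heavy cubes whose triples are disjoint. If $s-d/2$ is an integer, packings of heavy rings are also allowed (Definition \ref{def:P}). Our main result, Theorem \ref{thm:law}, is
\begin{equation}\label{eq:law}
P(C\tau)\le\#\{k:\lambda_k>\tau\}\le C\,P(\tau/C)\qquad\text{for all }\tau>0,
\end{equation}
with $C$ independent of $N$ and of the points. The theorem and its proof have four consequences.
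\begin{enumerate}
\item Interpolation at $Ck$ explicit knots, which need not be observation points, has squared error at most $C\lambda_{k+1}$ on the unit ball (Corollary \ref{cor:width}). The sharp bound for general kernels has $k^{-1}\sum_{i>k}\lambda_i$ in place of $\lambda_{k+1}$ \cite{DKU}, and this can be larger by an unbounded factor even for Sobolev kernels.
\item The effective dimension is comparable to an integral of $P$, and the log-determinant to a single sum over the histogram (Theorem \ref{thm:det}).
\item On the ball of radius $R$, the minimax sum of squared errors at the observation points has order $\inf_\tau(R^2\tau+\sigma^2P(\tau))$. Tikhonov regularization on our knots attains it, given $s$, $R$ and $\sigma$ (Theorem \ref{thm:minimax}).
\item For regular designs the ordinary smoothing spline is nearly minimax \cite{CES}. For arbitrary points and $R=\sigma=1$, Tikhonov regularization on all of $H^s$ loses at worst a factor of exact order $(\log N)^{1/3}$, or $(\log\log N)^{1/3}$ if $s-d/2$ is an integer (Theorems \ref{thm:full} and \ref{thm:sharp}). Thus using fewer knots can improve the order of the error.
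\end{enumerate}

Several of our tools are borrowed. Test functions on disjoint annuli appear in \cite{GNY}, and a one-dimensional problem in the logarithm of the radius is familiar from the case $s=d/2$ \cite{So}. Our selected cubes resemble the keystone cubes of \cite{FIL}. Lemma \ref{lem:crowded} is a counting argument of the kind used for well-separated pairs \cite{CK}, and Lemma \ref{lem:hardy} is a case of the weighted Hardy inequality \cite{Mu}.

Section \ref{sec:form} sets up the problem and gives the algorithm. Section \ref{sec:theory} proves the eigenvalue and error bounds. Section \ref{sec:examples} contains the examples that show sharpness, and Section \ref{sec:conclusion} concludes.

\section{Formulation of the problem}\label{sec:form}

\subsection{Tikhonov functional and regularized solution}

Fix a real number $s>d/2$ and put
\[
a=s-d/2.
\]
Let $H=H^s(\Omega)$ carry any fixed Hilbert norm $\|\cdot\|$ equivalent to the usual one, and let $\kappa$ be its reproducing kernel. The positive constants $c,C$, and those implied by $\asymp$, depend only on $d$, $s$ and this norm. On $\mathbb R^d$, $|\cdot|$ is the maximum norm.

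Let $\mu$ be a finite Borel measure on $\Omega$. Denote by $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of the quadratic form $\int f^2\,d\mu$ on $H$, and set
\[
n(\tau)=\#\{k:\lambda_k>\tau\}.
\]
Their sum is $\int\kappa(x,x)\,d\mu\le C\mu(\Omega)$. For the data \eqref{eq:model} we take $\mu=\sum_i\delta_{x_i}$. Then $\mu(Q)$ is the number of points in $Q$, and the nonzero $\lambda_k$ are those of the matrix $K=(\kappa(x_i,x_j))$.

For a set $\Xi\subset\Omega$ of $M$ knots, let $V_\Xi$ be the span of the functions $\kappa(\cdot,\xi)$, $\xi\in\Xi$. Its orthogonal complement consists of the functions that vanish on $\Xi$. Hence the orthogonal projection $\Pi_\Xi$ onto $V_\Xi$ is interpolation at the knots. For $\alpha>0$ the regularized solution is
\begin{equation}\label{eq:tikhonov}
f_N=\argmin_{g\in V_\Xi}\Big\{\sum_{i=1}^N\big(g(x_i)-y_i\big)^2+\alpha\|g\|^2\Big\}.
\end{equation}
It is unique and linear in the data. We do not divide the sum by $N$.

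\begin{remark}
For $d=1$, $s=2$ and $\|f\|^2=f(0)^2+f'(0)^2+\|f''\|_{L^2}^2$, the elements of $V_\Xi$ are cubic splines with knots in $\Xi$, and $a=3/2$. For $d=s=2$, the smoothness of planar thin plate splines, $a=1$.
\end{remark}

\subsection{Algorithm}

The dyadic cubes $Q\subset\Omega$ of level $j\ge0$ are half-open and have side $\ell(Q)=2^{-j}$. We write $Q_j(z)$ for the one that contains $z$, and $3Q$ for the open concentric cube of side $3\ell(Q)$. The \emph{weight} of $Q$ is
\[
w(Q)=\mu(Q)\,\ell(Q)^{2a},
\]
and $Q$ is \emph{heavy} at the threshold $\tau$ if $w(Q)>\tau$.

Let $D$ be the dimension of the space of polynomials of degree at most $\lfloor s\rfloor$. Fix a set $\Gamma\subset\Omega$ of $D$ points that is unisolvent for this space, and let $\Gamma(Q)$ be its rescaled copy in $Q$.

\begin{algorithm}[Knots for a threshold $\tau$]\label{alg:knots}
If $\tau\ge\mu(\Omega)$, return $\Xi(\tau)=\emptyset$. Otherwise let $L\ge1$ be the least integer with $\mu(\Omega)4^{-aL}\le\tau$. All heavy cubes have level less than $L$.
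\begin{enumerate}
\item Go through the heavy cubes in order of increasing side. Keep a cube if its triple is disjoint from the triples of those already kept. Let $Z$ be the set of centers of the kept cubes.
\item Choose $Z_0\subset Z_1\subset\cdots$, where $Z_j$ is a maximal subset of $Z$ with mutual distances at least $2^{-j}$. Then $Z_j=Z$ for $j\ge L-1$. Let $j_z$ be the first $j$ with $z\in Z_j$. The pairs $(z,j)$ with $j_z\le j\le L$ are called \emph{nodes}.
\item Assign $x\in\Omega$ to the node $(z,j)$, where $j\le L$ is the largest level with $\dist(x,Z)\le2^{-j}$ and $z$ is a nearest point of $Z_j$. Break ties in a fixed order. This partitions $\Omega$ into sets $S_{z,j}$.
\item Mark the nodes $(z,j_z)$ and $(z,L)$ for every $z\in Z$. If $a$ is not an integer, go to Step 7.
\item Call $(z,j)$ \emph{crowded} if $2^{-j-3}<|z-z'|\le2^{-j+3}$ for some $z'\in Z$. Mark all crowded nodes.
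\item For each $z$, put $m_j=\int_{S_{z,j}}|x-z|^{2a}\,d\mu$. Call an interval of levels \emph{loaded} if it contains $[u-t,v+t]$ for some integers $u\le v$ and $t\ge1$ with
\[
t\,(m_u+\dots+m_v)>\tau.
\]
Go through the unmarked nodes $(z,j)$ in order of increasing $j$. Mark $(z,j)$ if $(p,j]$ is loaded, where $p$ is the largest marked level of $z$ below $j$.
\item Return the union $\Xi(\tau)$ of the sets $\Gamma(Q_j(z))$ over all marked nodes.
\end{enumerate}
We write $M(\tau)$ for the number of knots in $\Xi(\tau)$.
\end{algorithm}

\begin{algorithm}[Reconstruction]\label{alg:rec}
The input is the data, $\sigma>0$, and a bound $R>0$ for $\|f\|$. Among $\tau=N$ and the numbers $\tau=2^i\sigma^2/R^2<N$, $i=0,1,\dots$, choose one that minimizes
\begin{equation}\label{eq:alpha}
\alpha=\tau+\frac{\sigma^2M(\tau)}{R^2}.
\end{equation}
Solve \eqref{eq:tikhonov} with this $\alpha$ and with $\Xi=\Xi(\tau)$.
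\end{algorithm}

\begin{remark}
The rule \eqref{eq:alpha} has the form of the a priori rule in \cite{ZCZ}. The threshold $\tau$ replaces the interpolation error of the equidistant knots.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

\subsection{The indicator function and preliminary lemmas}

\begin{definition}\label{def:P}
Let $P_0(\tau)$ be the largest number of heavy cubes with pairwise disjoint triples. For $z\in\Omega$ and integers $u\le v$, put
\[
A(z;u,v)=\{x\in\mathbb R^d:2^{-v-1}<|x-z|\le2^{-u}\}.
\]
A \emph{ring} is such a set together with an integer $t$, $1\le t\le u$. Its \emph{enlargement} is $A(z;u-t,v+t)$, and it is \emph{heavy} if
\[
t\int_{A(z;u,v)}|x-z|^{2a}\,d\mu>\tau.
\]
Let $P_1(\tau)$ be the largest number of heavy rings with pairwise disjoint enlargements. The \emph{indicator function} is the nonincreasing function
\[
P(\tau)=\begin{cases}P_0(\tau),&a\notin\mathbb Z,\\ \max\{P_0(\tau),P_1(\tau)\},&a\in\mathbb Z.\end{cases}
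\]
\end{definition}

The lower bound for the eigenvalues comes from test functions.

\begin{lemma}\label{lem:lower}
For every $\tau>0$, we have $n(c\tau)\ge P(\tau)$.
\end{lemma}

\begin{proof}
Fix a smooth function $\zeta$ with compact support in $\{|x|<1\}$ that equals $1$ near $\{|x|\le1/2\}$. For a heavy cube with center $z$ and side $\ell$, let $\varphi=\ell^a\zeta((x-z)/\ell)$. This function is supported in the triple, has $H^s(\mathbb R^d)$ norm at most $C$, and satisfies $\int\varphi^2d\mu>\tau$.

Now let $a$ be an integer and consider a heavy ring. For some coordinate $l$ we have $t\int_{A(z;u,v)}(x_l-z_l)^{2a}d\mu>\tau/d$. Put
\[
\psi_j(x)=(x_l-z_l)^a\zeta\big(2^j(x-z)\big),\qquad
\varphi=t^{-1/2}\sum_{i=1}^t(\psi_{u-i}-\psi_{v+i}).
\]
Then $\varphi$ is supported in the enlargement and equals $t^{1/2}(x_l-z_l)^a$ on the ring, so $\int\varphi^2d\mu>\tau/d$. By scaling, for $0\le i\le j$,
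\[
|\langle\psi_i,\psi_j\rangle_{H^s(\mathbb R^d)}|\le\|\psi_i\|_{H^{2s}}\|\psi_j\|_{L^2}\le C2^{-s(j-i)}.
\]
Hence the $H^s(\mathbb R^d)$ norm of $\varphi$ is again at most $C$.

A packing of either kind thus gives functions $\varphi_k$ with disjoint supports. For $f=\sum c_k\varphi_k$ we have $\int f^2d\mu\ge(\tau/d)\sum c_k^2$. We also have $\|f\|^2\le C\sum c_k^2$. For integer $s$ this is immediate. For other $s$, use the Slobodeckij double integral and note that at most two of the $\varphi_k$ contribute at each pair of points. The min-max principle completes the proof.
\end{proof}

The next three lemmas concern Algorithm \ref{alg:knots} with $\tau<\mu(\Omega)$. By Step 1, $\#Z\le P_0(\tau)$. Moreover, the triple of each heavy cube $Q$ meets the triple of a kept cube that is no larger than $Q$. The center $y\in Z$ of that cube satisfies
\begin{equation}\label{eq:near}
|x-y|<4\ell(Q)\qquad\text{for all }x\in Q.
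\end{equation}
By maximality, each point of $Z$ is at distance less than $2^{-j}$ from $Z_j$.

\begin{lemma}\label{lem:shell}
On $S_{z,j}$ we have $|x-z|\le2^{1-j}$, and also $|x-z|>2^{-j-1}$ if $j<L$. Furthermore,
\[
\mu(S_{z,j})\le C\tau4^{aj}.
\]
\end{lemma}

\begin{proof}
The distance bounds follow from Step 3. For $j=L$, the mass bound follows from the definition of $L$. For $j<L$, every $x\in S_{z,j}$ has $\dist(x,Z)>2^{-j-1}$. By \eqref{eq:near}, no cube of level $j+3$ that meets $S_{z,j}$ is heavy. At most $C$ such cubes cover $S_{z,j}$.
\end{proof}

\begin{lemma}\label{lem:crowded}
For every $a>0$, the number of crowded nodes is at most $C\,\#Z$.
\end{lemma}

\begin{proof}
Let $(z,j)$ be crowded because of $z'$. Choose $z''\in Z_{j+3}$ with $|z'-z''|<2^{-j-3}$. Then $0<|z-z''|<2^{-j+4}$. If $j\ge4$, the points $z$ and $z''$ cannot both belong to $Z_{j-4}$. So one of them, say $y$, satisfies
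\[
j-4<j_y\le j+3,\qquad |z-y|<2^{-j+4}.
\]
If $j<4$, this holds with $y=z$. A given $y$ arises for at most seven levels $j$. At each of them it arises for at most $C$ points $z$, because $Z_j$ is $2^{-j}$-separated.
\end{proof}

\begin{lemma}\label{lem:count}
We have $M(\tau)\le CP(\tau)$, and the number of marked nodes obeys the same bound. If $a$ is an integer and $p<q$ are consecutive marked levels of some $z\in Z$, then
\begin{equation}\label{eq:gap}
\sum_{p+i\le j\le q-i}m_j\le\frac{C\tau}{i},\qquad i=1,2,\dots.
\end{equation}
\end{lemma}

\begin{proof}
Each mark gives $D$ knots, and Steps 4 and 5 produce at most $CP_0(\tau)$ marks. A mark $(z,q)$ from Step 6 comes with a loaded interval $(p,q]$ of levels that are not crowded and lie strictly between $j_z$ and $L$. Take $u,v,t$ as in that step. By Lemma \ref{lem:shell}, $A(z;u-1,v)$ contains $S_{z,u},\dots,S_{z,v}$. Together with $t$, it is therefore a heavy ring. Its enlargement lies in
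\[
A(z;p,q)=\bigcup_{p<j\le q}A(z;j-1,j).
\]
For each $z$, retain the first, third, fifth, and so on, of these rings. Their enlargements are disjoint.

Enlargements with different centers are disjoint too. Indeed, suppose that $x$ belongs to $A(z;j-1,j)$ and $A(z';j'-1,j')$ for two nodes with $z\ne z'$ and $j\le j'$. Both centers lie in $Z_{j'}$, so $|x-z'|\le2^{1-j'}\le2|z-z'|$. Consequently
\[
2^{-j-1}<|x-z|\le3|z-z'|,\qquad |z-z'|\le2^{2-j},
\]
and $(z,j)$ is crowded. Thus Step 6 produces at most $2P_1(\tau)$ marks.

By construction, the interval $[p+1,q-1]$ between consecutive marks is not loaded. For $i\ge2$, the choice $u=p+i$, $v=q-i$, $t=i-1$ bounds a nonempty sum in \eqref{eq:gap} by $\tau/(i-1)$. For $i=1$ there are at most two more terms, and each is at most $C\tau$ by Lemma \ref{lem:shell}.
\end{proof}

We turn to the analytic estimates. Extend $f\in H$ to $H^s(\mathbb R^d)$ with norm at most $C\|f\|$. Let $I_Qf$ be the polynomial of degree at most $\lfloor s\rfloor$ that interpolates $f$ on $\Gamma(Q)$. Let $Q^*$ be the closed cube concentric with $Q$ of side $5\ell(Q)$, and put
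\[
e(Q)=\ell(Q)^{-a}\|f-I_Qf\|_{L^\infty(Q^*)}.
\]
The following standard estimate, with the sum taken over all levels, is proved in Appendix \ref{app}:
\begin{equation}\label{eq:square}
\sum_Qe(Q)^2\le C\|f\|^2.
\end{equation}
The key lemma shows that knots at two scales control all the scales between them. The fine knots control the Taylor coefficients of order below $a$, and the coarse knots control those of order above $a$.

\begin{lemma}\label{lem:point}
Let $z\in\Omega$ and $0\le p<q$, and write $e_i=e(Q_i(z))$. Suppose that $f$ vanishes on $\Gamma(Q_p(z))$ and on $\Gamma(Q_q(z))$. Then, for $p\le j\le q$ and $|x-z|\le2^{1-j}$,
\begin{equation}\label{eq:point}
|f(x)|\le C2^{-aj}\sum_{i=p}^q2^{-\theta|i-j|}e_i
+C|x-z|^a\min\Big\{\sum_{i=p}^{j-1}e_i,\ \sum_{i=j}^{q-1}e_i\Big\},
\end{equation}
where $\theta>0$ depends only on $a$. The second term can be omitted if $a$ is not an integer.
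\end{lemma}

\begin{proof}
Write $I_{Q_i(z)}f=\sum_\nu c_{i,\nu}(x-z)^\nu$. The difference between the polynomials at levels $i+1$ and $i$ interpolates $f-I_{Q_i(z)}f$ on $\Gamma(Q_{i+1}(z))$. Scaling and the equivalence of norms on polynomials give
\[
|c_{i+1,\nu}-c_{i,\nu}|\le C2^{-i(a-|\nu|)}e_i,
\]
where $|\nu|$ is the total degree. By assumption, $c_{p,\nu}=c_{q,\nu}=0$. If $|\nu|<a$, we telescope from level $q$ and obtain
\[
2^{-j|\nu|}|c_{j,\nu}|\le C2^{-aj}\sum_{i=j}^{q-1}2^{-(i-j)(a-|\nu|)}e_i.
\]
If $|\nu|>a$, we telescope from level $p$ and obtain
\[
2^{-j|\nu|}|c_{j,\nu}|\le C2^{-aj}\sum_{i=p}^{j-1}2^{-(j-i)(|\nu|-a)}e_i.
\]
If $|\nu|=a$, either direction can be used, and $|c_{j,\nu}|$ is at most $C$ times the minimum in \eqref{eq:point}. Finally $x\in Q_j(z)^*$, so $|f(x)-I_{Q_j(z)}f(x)|\le2^{-aj}e_j$.
\end{proof}

\begin{lemma}\label{lem:hardy}
Let $b_j,\varepsilon_j\ge0$, $j\ge1$, be finite sequences with $\sum_{j\ge i}b_j\le B/i$ for all $i$. Then
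\[
\sum_jb_j(\varepsilon_1+\dots+\varepsilon_j)^2\le4B\sum_j\varepsilon_j^2.
\]
\end{lemma}

\begin{proof}
Put $G_j=\varepsilon_1+\dots+\varepsilon_j$ and $G_0=0$. The left side equals
\[
\sum_i(G_i^2-G_{i-1}^2)\sum_{j\ge i}b_j\le2B\sum_i\varepsilon_i\frac{G_i}{i}.
\]
Apply the Cauchy--Schwarz inequality and Hardy's inequality $\sum(G_i/i)^2\le4\sum\varepsilon_i^2$.
\end{proof}

\subsection{Eigenvalue bounds for arbitrary measures}

Throughout this subsection, $\mu$ is any finite Borel measure on $\Omega$.

\begin{theorem}\label{thm:knots}
For every $\tau>0$, the set $\Xi=\Xi(\tau)$ has $M\le CP(\tau)$ knots, and
\begin{equation}\label{eq:interp}
\int(f-\Pi_\Xi f)^2\,d\mu\le C\tau\|f\|^2,\qquad f\in H.
\end{equation}
In particular, $\lambda_{M+1}\le C\tau$. If $\tau<\mu(\Omega)$ and $L$ is as in Algorithm \ref{alg:knots}, then
\begin{equation}\label{eq:tail}
\sum_{k>M}\lambda_k\le C\tau P(\tau)\cdot\begin{cases}L,&a\notin\mathbb Z,\\1+\log L,&a\in\mathbb Z.\end{cases}
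\end{equation}
\end{theorem}

\begin{proof}
For $\tau\ge\mu(\Omega)$, \eqref{eq:interp} follows from the Sobolev embedding. Let $\tau<\mu(\Omega)$. The bound on $M$ is Lemma \ref{lem:count}. Since $\|f-\Pi_\Xi f\|\le\|f\|$, it suffices to prove \eqref{eq:interp} for $f$ vanishing on $\Xi$.

Fix $z\in Z$ and consecutive marked levels $p<q$. By Lemma \ref{lem:shell}, the estimate \eqref{eq:point} holds on $S_{z,j}$ for $p\le j\le q$. We square it, integrate, and sum over these $j$. By the mass bound and Young's inequality, the first term contributes at most
\[
C\tau\sum_{j=p}^q\Big(\sum_{i=p}^q2^{-\theta|i-j|}e_i\Big)^2\le C\tau\sum_{i=p}^qe_i^2.
\]
If $a$ is an integer, the second term contributes at most
\[
C\sum_{p<j\le(p+q)/2}m_j\Big(\sum_{i=p}^{j-1}e_i\Big)^2
+C\sum_{(p+q)/2<j<q}m_j\Big(\sum_{i=j}^{q-1}e_i\Big)^2.
\]
By \eqref{eq:gap}, Lemma \ref{lem:hardy} applies to both sums with $B=C\tau$, counting levels from $p$ and from $q$ respectively. This again gives $C\tau\sum_{i=p}^qe_i^2$.

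Now sum over all $z$ and all consecutive marked levels. Each node occurs at most twice. Different nodes have different cubes $Q_j(z)$, because $Z_j$ is $2^{-j}$-separated. Thus \eqref{eq:square} proves \eqref{eq:interp}.

The space $V_\Xi^\perp$ has codimension at most $M$. By the min-max principle, $\lambda_{M+k}$ is at most the $k$th eigenvalue of the form restricted to this space. Hence $\lambda_{M+1}\le C\tau$, and taking the trace gives
\[
\sum_{k>M}\lambda_k\le\int\pi(x)^2d\mu,\qquad
\pi(x)=\sup\{|f(x)|:f\in V_\Xi^\perp,\ \|f\|\le1\}.
\]
If $a\notin\mathbb Z$, or if $(z,j)$ is marked, then \eqref{eq:point} gives $\pi^2\le C4^{-aj}$ on $S_{z,j}$. Such a node contributes at most $C\tau$. There are at most $(L+1)P_0(\tau)$ nodes, which proves the first case of \eqref{eq:tail}.

Let $a\in\mathbb Z$, and let $p<j<q$ lie between consecutive marks. On $S_{z,j}$ we have $|x-z|>2^{-j-1}$. So \eqref{eq:point} and the Cauchy--Schwarz inequality give $\pi(x)^2\le C|x-z|^{2a}\min\{j-p,q-j\}$. By \eqref{eq:gap},
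\[
\sum_{p<j<q}m_j\min\{j-p,q-j\}=\sum_{i=1}^{L}\ \sum_{p+i\le j\le q-i}m_j\le C\tau(1+\log L).
\]
There are at most $CP(\tau)$ marks, and the second case follows.
\end{proof}

Lemma \ref{lem:lower} gives $P(\tau)\le n(c\tau)$, and Theorem \ref{thm:knots} gives $n(C\tau)\le M(\tau)\le CP(\tau)$. We have proved the main result.

\begin{theorem}[Histogram law]\label{thm:law}
Let $s>d/2$. There is a constant $C$, depending only on $d$, $s$ and the norm of $H$, such that for every finite Borel measure on $\Omega$ and every $\tau>0$,
\[
P(C\tau)\le n(\tau)\le C\,P(\tau/C).
\]
\end{theorem}

The same inequalities show that $M(\tau)$ is equivalent to $n(\tau)$, up to constants in the count and the threshold. So no packing problem has to be solved in practice.

The least possible squared $L^2(\mu)$ error of a $k$-dimensional space on the unit ball of $H$ is $\lambda_{k+1}$. Interpolation attains this order.

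\begin{corollary}\label{cor:width}
For every $k\ge1$ there is a set $\Xi\subset\Omega$ of at most $Ck$ knots such that
\[
\int(f-\Pi_\Xi f)^2d\mu\le C\lambda_{k+1}\|f\|^2,\qquad f\in H.
\]
\end{corollary}

\begin{proof}
If $\lambda_{k+1}>0$, take $\tau=C\lambda_{k+1}$ with the constant of Theorem \ref{thm:law}. Then $P(\tau)\le k$, and Theorem \ref{thm:knots} applies. If $\lambda_{k+1}=0$, then $\mu$ is supported on at most $k$ points, which we take as knots.
\end{proof}

Next we evaluate the effective dimension and the log-determinant. The latter requires neither packings nor rings.

\begin{theorem}\label{thm:det}
For every $\alpha>0$,
\begin{align}
\sum_k\frac{\lambda_k}{\lambda_k+\alpha}&\asymp\int_0^\infty\frac{\alpha P(\tau)}{(\tau+\alpha)^2}\,d\tau,\label{eq:deff}\\
\sum_k\log\Big(1+\frac{\lambda_k}\alpha\Big)&\asymp\sum_{Q}\min\Big\{1,\frac{\mu(Q)\ell(Q)^{2s-d}}\alpha\Big\},\label{eq:det}
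\end{align}
where $Q$ runs over all dyadic cubes in $\Omega$.
\end{theorem}

\begin{proof}
The left side of \eqref{eq:deff} equals the integral with $n$ in place of $P$. So \eqref{eq:deff} follows from Theorem \ref{thm:law} by a change of variable.

Let $h(\tau)$ be the number of all heavy cubes, and put
\[
F(\tau)=\sum_k\log_+(\lambda_k/\tau)=\int_\tau^\infty n(t)\,\frac{dt}t.
\]
We shall prove that
\begin{equation}\label{eq:Fh}
cF(C\tau)\le h(\tau)\le CF(c\tau).
\end{equation}
This implies \eqref{eq:det}. Indeed, the average of $h$ over $(0,\alpha)$ is the right side of \eqref{eq:det}, while the average of $\log_+(\lambda/\tau)$ is comparable to $\log(1+\lambda/\alpha)$. If $\tau\ge\mu(\Omega)$, then $h(\tau)=F(C\tau)=0$. Assume therefore that $\tau<\mu(\Omega)$.

\emph{First inequality.} For each heavy $Q$, let $g_Q\in\mathbb R^D$ list the values of $\ell(Q)^{-a}f$ on $\Gamma(Q)$. On $Q$ we have $|f|\le C\ell(Q)^a(\|g_Q\|_2+e(Q))$. Every point of $\Omega$ lies in a child of a heavy cube that is not itself heavy. Hence, with $g=(g_Q)$,
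\[
\int f^2d\mu\le C\tau\big(\|g\|_2^2+\|f\|^2\big).
\]
Let $b_Q$ list the values of $\ell(Q)^{-a}(f-I_{Q'}f)$ on $\Gamma(Q)$, where $Q'$ is the parent of $Q$, and let $b_\Omega=g_\Omega$. By \eqref{eq:square}, $\|b\|_2\le C\|f\|$.

The difference $b_Q-g_Q$ is a uniformly bounded linear function of $g_{Q'}$. Therefore $b=Ug$, where $U$ is triangular with unit diagonal and has norm at most $C$. The singular values $\beta_1\ge\dots\ge\beta_{Dh(\tau)}$ of $U^{-1}$ are thus at least $c$, and their product is $1$. Put $\beta_k=0$ for larger $k$. The min-max principle gives $\lambda_k\le C_1\tau(1+\beta_k^2)$, and so
\[
F(C_1\tau)\le\sum_{k\le Dh(\tau)}\log(1+\beta_k^2)=\sum_{k\le Dh(\tau)}\log(1+\beta_k^{-2})\le Ch(\tau).
\]

\emph{Second inequality.} For a heavy cube of level $j$, take $y$ as in \eqref{eq:near} and $z\in Z_j$ with $|y-z|<2^{-j}$. Assign the cube to the node $(z,j)$. Each node receives at most $C$ cubes. By Lemma \ref{lem:crowded}, the crowded nodes receive at most $CP_0(\tau)$ in total.

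Suppose that $(z,j)$ receives a cube and is not crowded. Then $y$ belongs to the cluster $\{z'\in Z:|z'-z|\le2^{-j-3}\}$. Let $y_*$ be the point of this cluster that was kept first in Step 1. Its kept cube is no larger than that of $y$, so it has level $j+i$ for some $i\ge0$. It follows that $w(Q_j(y_*))>4^{ai}\tau$. Every center kept before $y_*$ lies outside the cluster, and hence at distance greater than $7\cdot2^{-j}$ from $y_*$.

Fix $i$. Different nodes give different points $y_*$, since $y_*$ and $i$ determine $j$, and clusters at the same level are disjoint. Of two resulting cubes $Q_j(y_*)$, the one with the earlier $y_*$ is no larger than the other. The distance bound then shows that their triples are disjoint. Thus at most $P_0(4^{ai}\tau)$ nodes have this value of $i$. By Lemma \ref{lem:lower},
\[
h(\tau)\le C\sum_{i\ge0}P_0(4^{ai}\tau)\le C\sum_{i\ge0}n(c4^{ai}\tau)\le CF(c4^{-a}\tau).\qedhere
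\]
\end{proof}

\subsection{Error bounds at the observation points}

We return to \eqref{eq:model}, with $\mu=\sum_i\delta_{x_i}$ and $R,\sigma>0$. For an estimator $\hat f$, define
\[
\mathcal E(\hat f)=\sup\mathbb E\sum_{i=1}^N\big(\hat f(x_i)-f(x_i)\big)^2,\qquad
\mathcal E_*=\inf_{\hat f}\mathcal E(\hat f).
\]
The supremum is over $\|f\|\le R$ and all noise laws allowed in \eqref{eq:model}. The infimum is over all measurable estimators. Put
\[
\tau_*=\inf\{\tau>0:\sigma^2P(\tau)\le R^2\tau\}.
\]
The function $P$ is nonincreasing, and $P(\tau)\ge1$ for $\tau<N$. Hence $\tau_*>0$ and
\begin{equation}\label{eq:taustar}
\sigma^2\le\sigma^2P(\tau)\le R^2\tau\qquad\text{whenever }\tau_*<\tau<N.
\end{equation}

\begin{theorem}\label{thm:minimax}
For every set of observation points and all $R,\sigma>0$, the output $f_N$ of Algorithm \ref{alg:rec} satisfies
\[
\mathcal E(f_N)\asymp\mathcal E_*\asymp R^2\tau_*\asymp\inf_{\tau>0}\big(R^2\tau+\sigma^2P(\tau)\big).
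\]
The lower bound holds already for independent Gaussian noise. The algorithm uses at most $C\mathcal E_*/\sigma^2$ knots, and $\mathbb E\|f_N\|^2\le CR^2$ whenever $\|f\|\le R$.
\end{theorem}

\begin{proof}
The last equivalence follows from the monotonicity of $P$.

For the lower bound, let $k=P(\tau_*/2)$, so that $k>R^2\tau_*/(2\sigma^2)$. By Lemma \ref{lem:lower}, $\lambda_k>c_0\tau_*$ for a constant $c_0\le1/2$. The vectors $(f(x_i))_i$ with $\|f\|\le R$ therefore fill a set that contains a $k$-dimensional cube of half-side $b=R(c_0\tau_*/k)^{1/2}\le\sigma$. Take the uniform prior on its vertices and independent Gaussian noise. In each of the $k$ orthogonal directions we observe $\pm b$ with noise of variance $\sigma^2\ge b^2$, and the Bayes error is at least $cb^2$. Thus $\mathcal E_*\ge ckb^2\ge cR^2\tau_*$.

For the upper bound, we first show that the chosen $\alpha$ is at most $C\tau_*$. If $4\tau_*\ge N$, the candidate $\tau=N$ has no knots and gives this. Otherwise \eqref{eq:taustar} shows that $2\tau_*\ge\sigma^2/R^2$. So there is a candidate $\tau\in[2\tau_*,4\tau_*)$, and it satisfies $\sigma^2M(\tau)\le C\sigma^2P(\tau)\le CR^2\tau$.

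As in \cite{ZCZ}, write $f_N=f_{N,1}+f_{N,2}$, where the two parts are computed from the exact values and from the noise. Comparing $f_{N,1}$ with $\Pi_\Xi f$ in \eqref{eq:tikhonov} and using \eqref{eq:interp}, we obtain
\[
\int(f_{N,1}-f)^2d\mu+\alpha\|f_{N,1}\|^2\le C\tau R^2+\alpha R^2\le C\alpha R^2.
\]
Let $t_k$ be the eigenvalues of the form $\int g^2d\mu$ on $V_\Xi$. There are at most $M$ of them, and diagonalization gives
\[
\mathbb E\Big[\int f_{N,2}^2\,d\mu+\alpha\|f_{N,2}\|^2\Big]=\sigma^2\sum_k\frac{t_k}{t_k+\alpha}\le\sigma^2M\le\alpha R^2.
\]
The remaining claims follow from these two estimates and $\alpha\le C\tau_*$.
\end{proof}

\begin{remark}
At level $j$ there are at most $\min\{2^{jd},N4^{-aj}/\tau\}$ heavy cubes. Hence $h(\tau)\le C(N/\tau)^{d/(2s)}$, and \eqref{eq:Fh} and Lemma \ref{lem:lower} give the same bound for $P(\tau)$. For $R=\sigma=1$ the algorithm therefore never uses more than $CN^{d/(2s+d)}$ knots. For cubic splines this is the order $N^{1/5}$ recommended in \cite{ZCZ}.
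\end{remark}

Finally, let $g_\alpha$ minimize the functional in \eqref{eq:tikhonov} over all of $H$. Equivalently, it has a knot at every observation point. Diagonalization gives
\begin{equation}\label{eq:full}
\mathcal E(g_\alpha)=R^2\max_k\frac{\lambda_k\alpha^2}{(\lambda_k+\alpha)^2}+\sigma^2\sum_k\frac{\lambda_k^2}{(\lambda_k+\alpha)^2}.
\end{equation}
Define
\[
\Lambda=\begin{cases}\log(16+NR^2/\sigma^2),&a\notin\mathbb Z,\\ \log\log(16+NR^2/\sigma^2),&a\in\mathbb Z.\end{cases}
\]

\begin{theorem}\label{thm:full}
For every set of observation points and all $R,\sigma>0$,
\[
\inf_{\alpha>0}\mathcal E(g_\alpha)\le C\Lambda^{1/3}\mathcal E_*.
\]
\end{theorem}

\begin{proof}
Let $\tau=2\tau_*$. If $\tau\ge N$, let $\alpha\to\infty$ in \eqref{eq:full}. The limit is $R^2\lambda_1\le CR^2N\le C\mathcal E_*$.

Otherwise \eqref{eq:taustar} holds, so $L\le C\log(16+NR^2/\sigma^2)$. Theorem \ref{thm:knots} then gives $\sum_{k>M}\lambda_k^2\le C\tau^2P(\tau)\Lambda$. It follows that
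\[
\mathcal E(g_\alpha)\le R^2\alpha+C\sigma^2P(\tau)\Big(1+\frac{\Lambda\tau^2}{\alpha^2}\Big)
\le R^2\alpha+CR^2\tau\Big(1+\frac{\Lambda\tau^2}{\alpha^2}\Big).
\]
Choose $\alpha=\tau\Lambda^{1/3}$ and apply Theorem \ref{thm:minimax}.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use the points $\omega_j=(2^{-j},0,\dots,0)$ with multiplicities.

\subsection{The rings cannot be omitted}

Let $a$ be an integer, and place $4^{aj}$ observations at $\omega_j$ for $1\le j\le q$. A dyadic cube that does not contain the origin contains at most one $\omega_j$, and its side is then at most $2^{-j}$. So its weight is at most $1$, and $P_0(\tau)\le1$ for all $\tau\ge1$.

On the other hand, take a ring centered at the origin that covers $t$ consecutive levels and is enlarged by $t$ levels on each side. It is heavy for $\tau<t^2$, and $\lfloor q/(3t)\rfloor$ such rings have disjoint enlargements. By Lemma \ref{lem:lower}, $n(\tau)\to\infty$ as $q\to\infty$ for every fixed $\tau$. Thus Theorem \ref{thm:law} would be false with $P_0$ in place of $P$ whenever $a$ is an integer.

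\subsection{The loss from using all knots}

\begin{theorem}\label{thm:sharp}
Let $R=\sigma=1$. For every sufficiently large $N$ there are $N$ observation points such that
\[
\mathcal E_*\le C,\qquad \inf_{\alpha>0}\mathcal E(g_\alpha)\ge c\Lambda^{1/3}.
\]
\end{theorem}

\begin{proof}
If $a\notin\mathbb Z$, place $\lceil4^{aj}\rceil$ observations at $\omega_j$ for $j=2,3,\dots,q$. If $a\in\mathbb Z$, place $\lceil4^{aj}/j\rceil$ observations at $\omega_j$ for $j=4,4^2,4^3,\dots,q$. In either case take $q$ as large as possible while using at most $N/2$ observations. The number $r$ of occupied levels then satisfies $r\asymp\Lambda$. Place $b=\lceil r^{1/3}\rceil$ observations at $\omega_1$ and all the remaining ones at the origin.

\emph{The minimax error is bounded.} Let $\Xi$ consist of $0$, $\omega_1$, $\Gamma(Q_0(0))$ and $\Gamma(Q_q(0))$, and let $f$ vanish on $\Xi$. Apply Lemma \ref{lem:point} with $z=0$, $p=0$ and $x=\omega_j$. The numbers $m_j=4^{-aj}\mu(\{\omega_j\})$, $j\ge2$, are at most $2$. So the first term of \eqref{eq:point} contributes at most $C\|f\|^2$ to $\int f^2d\mu$. If $a\in\mathbb Z$, these numbers satisfy $\sum_{j\ge i}m_j\le3/i$, and Lemma \ref{lem:hardy} gives the same bound for the second term. Thus \eqref{eq:interp} holds with $\tau=1$ and at most $2D+2$ knots. Least squares on $V_\Xi$ has error at most $C$.

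\emph{There are $r$ eigenvalues above a constant.} If $a\notin\mathbb Z$, the cubes $Q_{j+3}(\omega_j)$ have disjoint triples and weights at least $4^{-3a}$. If $a\in\mathbb Z$, the rings $A(0;j,j)$ with $t=j/2$ have disjoint enlargements and are heavy for $\tau<1/2$. Lemma \ref{lem:lower} gives $\lambda_r\ge c$.

\emph{Some eigenvalue is comparable to $b$.} Let $v\in\mathbb R^N$ equal $b^{-1/2}$ at the observations located at $\omega_1$ and $0$ elsewhere. Then $v^\top Kv=b\,\kappa(\omega_1,\omega_1)\le Cb$. Also, $v$ is the vector of values of $b^{-1/2}$ times a fixed bump function around $\omega_1$. So $v$ lies in the range of $K$, and $v^\top K^+v\le C/b$, because $v^\top K^+v$ is the least squared norm of an interpolant. Expanding the unit vector $v$ in eigenvectors, we find an eigenvalue $\lambda$ with $\lambda/b+b/\lambda\le C$.

If $\alpha\ge b$, this eigenvalue makes the first term of \eqref{eq:full} at least $cb$. If $\alpha<b$, the second term is at least $cr/b^2\ge cb$. Since $b\asymp\Lambda^{1/3}$, the proof is complete.
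\end{proof}

In this example $\lambda_{k+1}\le C$ for $k=2D+2$, whereas $k^{-1}\sum_{i>k}\lambda_i\ge c\Lambda$ for large $N$. This proves the comparison with \cite{DKU} made in the introduction.

\section{Conclusion}\label{sec:conclusion}

For every finite measure on the cube and every $s>d/2$, the eigenvalue counting function of the Sobolev kernel is equivalent to a packing number of heavy cubes, supplemented by rings when $s-d/2$ is an integer. For scattered data this gives the order of the minimax error at the observation points, together with knots and a regularization parameter that attain it. It also gives the exact order of the worst loss caused by keeping every observation point as a knot. The reconstruction assumes that $s$, $R$ and $\sigma$ are known, and that the observation points are available before the knots are chosen.

\appendix
\section{Local polynomial approximation}\label{app}

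We prove \eqref{eq:square}. Let $r=\lfloor s\rfloor+1$. Decompose the extension of $f$ into dyadic frequency bands, $f=\sum_{i\ge0}f_i$. Then
\[
\sum_i4^{is}\|f_i\|_{L^2}^2\le C\|f\|^2,\qquad \|f_i\|_{H^r}\le C2^{ir}\|f_i\|_{L^2}.
\]
Consider the seminorms
\[
E_j(g)=\Big(\sum_{\ell(Q)=2^{-j}}\|g-I_Qg\|_{L^\infty(Q^*)}^2\Big)^{1/2}.
\]
For $i\le j$, the Bramble--Hilbert lemma and the bounded overlap of the cubes $Q^*$ give
\[
E_j(f_i)\le C2^{-j(r-d/2)}2^{ir}\|f_i\|_{L^2}.
\]
For $i>j$, we use the boundedness of $I_Q$ in the maximum norm on $Q^*$, and then the Sobolev inequality on each dyadic cube $Q'\subset\mathbb R^d$ of level $i$:
\[
E_j(f_i)^2\le C\sum_{Q'}\|f_i\|_{L^\infty(Q')}^2
\le C2^{id}\big(\|f_i\|_{L^2}^2+4^{-ir}\|f_i\|_{H^r}^2\big)\le C2^{id}\|f_i\|_{L^2}^2.
\]
With $\gamma=\min\{r-s,a\}>0$, the two estimates yield
\[
2^{ja}E_j(f)\le C\sum_i2^{-\gamma|i-j|}\,2^{is}\|f_i\|_{L^2}.
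\]
Since $\sum_Qe(Q)^2=\sum_j4^{ja}E_j(f)^2$, Young's inequality proves \eqref{eq:square}.

\end{document}
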